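# On the Complexity of Separating Two Regions by an Iterated Difference of Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every iterated difference of polyhedra $Q_1\setminus(Q_2\setminus(\dots Q_k)\dots)$ can be classified by a two-layered perceptron. This work asks whether two given disjoint unions of polyhedra can be separated by such a region when its half-spaces may be chosen freely. The natural procedure may run forever without repeating itself. We show that the problem is nevertheless decidable, and that it is EXPTIME-complete. The shortest separating region can have doubly exponential length, and never needs more. In every fixed dimension the problem is solvable in polynomial time.

# 1 Introduction

Iterated differences of polyhedra were proposed in [ZAW92, Sho93] as a class of regions that threshold networks with one hidden layer classify exactly. Mayoraz [May98] studied their recognition. His Proposition 5 says that if a region $V$ is an iterated difference at all, the half-spaces describing $V$ and their complements suffice to write it as one. He also introduced a *sandwich* setting, in which two disjoint regions $V$ and $W$ are given and the remaining points may be classified arbitrarily. His Proposition 13 states a polynomial time test for this setting.

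That test uses only the half-spaces of the input. Once there is a gap between $V$ and $W$, this restriction changes the answer (Section 2.2). We ask what happens without it: *can one decide whether any iterated difference separates $V$ from $W$, and how long must it be?* We know of no earlier decision procedure, even in the plane. For inputs of length $s$ in $\mathbb R^d$, the answers are as follows.

- The problem can be solved in time $s^{O(d^3)}$, and it is EXPTIME-complete (Theorem 13). Thus no polynomial time algorithm exists, and Proposition 13 of [May98] has to be read with the restriction above.
- A shortest separating region uses at most $2^{s^{O(d^4)}}$ polyhedra (Corollary 15). It can need $2^{2^{\Omega(d)}}$ of them when the input has $O(d)$ pieces and bounded coefficients (Theorem 10). With the restriction, the number is linear [May98].

The closest methods come from integer programming. The procedure studied here is a sequential convexification [Bal98] with two disjunctions. Closures of this kind may converge only in the limit [CKS90, OM01, Ave11], and the inequalities reached in finitely many rounds have been characterized for lattice-free disjunctions [BCM12, Del12]. We borrow two ideas from these works: examining the extreme points of the limit, and using relative interior points of faces to show that something survives every round. Our disjunctions are arbitrary, and we compute the whole set of inequalities that are ever reached. Recursive systems of convex sets are also solved in [BKMN26], but with operations that do not include intersection.

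Section 2 translates the problem into one about cones, whose limit structure is determined in Section 3. Section 4 contains the lower bounds and Section 5 the upper bounds. One technical proof is deferred to the annex.

# 2 Formalization of the separation problem

A *polyhedron* is a finite intersection of closed half-spaces. A *pseudo-polyhedron* may also use open ones. As in [May98], $\mathcal D$ (resp. $\tilde{\mathcal D}$) is the class of regions $Q_1\setminus(Q_2\setminus(\dots Q_k)\dots)$ in which the $Q_i$ are polyhedra (resp. pseudo-polyhedra). We call $k$ the *length*. A *sandwich* for $V$ and $W$ is a region that contains $V$ and misses $W$.

> SANDWICH: Given two finite lists of non-empty rational pseudo-polyhedra, the *pieces*, whose unions $V$ and $W$ are disjoint, is there a sandwich in $\mathcal D$ (resp. in $\tilde{\mathcal D}$)?

The pieces are given by inequalities. The sandwich may use arbitrary real half-spaces. All our results hold for both versions of the problem. The symbol $\subset$ allows equality.

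## 2.1 Alternating hulls

Let $\operatorname{hull}(X)$ be the intersection of the closed (resp. closed or open) half-spaces containing $X$. For a finite union of pseudo-polyhedra, this is a polyhedron (resp. pseudo-polyhedron), as Lemma 2 will confirm. Put $P_0=\mathbb R^d$ and

$$P_{n+1}=\begin{cases}\operatorname{hull}(P_n\cap V)& n\text{ even},\\ \operatorname{hull}(P_n\cap W)& n\text{ odd}.\end{cases}\tag{1}$$

This decreasing sequence, and the argument of the next lemma, come from [ZAW92, May98].

**Lemma 1** There is a sandwich of length at most $k$ if and only if $P_{k+1}=\emptyset$.

**Proof**: Replacing $Q_i$ by $Q_1\cap\dots\cap Q_i$, we may consider only nested sequences. Put $Q_0=\mathbb R^d$ and $Q_{k+1}=\emptyset$. A point belongs to the iterated difference exactly when the last $Q_n$ containing it has odd index. So the difference is a sandwich exactly when $Q_n\cap V\subset Q_{n+1}$ for even $n\le k$ and $Q_n\cap W\subset Q_{n+1}$ for odd $n\le k$. These conditions give $P_n\subset Q_n$ by induction. Conversely, if $P_{k+1}=\emptyset$, they hold for $Q_n=P_n$. △

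## 2.2 Three simple examples

First let $V=\pm[1,2]^2$ and $W=\pm([1,2]\times[-2,-1])$. If only the half-planes of the input are used, both regions have hull $[-2,2]^2$ and the procedure stalls. Yet the strip $|x_1-x_2|\le1$ is a sandwich.

Next let $K=\{x: x_2\le-|x_1|\}$ and

$$V=\{x_2=-|x_1|-1\}\cup\{(t,2t):0<t\le1\},$$
$$W=\{x_2=-|x_1|-2\}\cup\{(-t,2t):0<t\le1\}.$$

Then $P_n=3^{1-n}((-1)^{n-1},2)+K$ for $n\ge1$. The sequence decreases forever, so there is no sandwich. No fixed point certifies this. Indeed, a set $P$ equal to both $\operatorname{hull}(P\cap V)$ and $\operatorname{hull}(P\cap W)$ lies in $\bigcap P_n=K$, hence in $(0,-2)+K$, and is therefore empty.

Finally, replace the two segments by $\{0\}\times(0,1]$ and $\{1/k\}\times(0,1]$. The apex of $P_n$ now drops by $1/k$ at each step. A sandwich exists, but its length is at least $k$, which is exponential in the length of the input.

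## 2.3 From regions to cones

**Definition 2.1** A *system* consists of a rational subspace $E\subset\mathbb R^m$ and two finite non-empty families $\mathcal A_0,\mathcal A_1$ of rational polyhedral cones in $E$, called the two *colours*. Its sequence is

$$C_0=E,\qquad C_{n+1}=\sum_{A\in\mathcal A_{n\bmod2}}(C_n\cap A).\tag{2}$$

We identify linear forms with vectors. Orthogonal complements and duals $C^*=\{f:f\ge0\text{ on }C\}$ are taken in $E$. The object of interest is the set of eventually valid inequalities,

$$\Phi=\bigcup_n C_n^*.$$

Put $\Gamma_i(\Psi)=\bigcap_{A\in\mathcal A_i}(\Psi+A^*)$. Then $C_{n+1}^*=\Gamma_{n\bmod2}(C_n^*)$. Hence $\Phi$ is the smallest set $\Psi$ with $0\in\Psi$ and $\Gamma_0(\Psi)\cup\Gamma_1(\Psi)\subset\Psi$.

Strict inequalities are handled by an extra coordinate, as in [HPR94]. For $X=\{x:\ell_i(x,1)\ge0,\ \ell'_j(x,1)>0\}$, with $\ell_i,\ell'_j$ linear, and for a cone $C\subset\mathbb R^{d+2}$, define

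$$\hat X=\{(x,\tau,z):\ell_i(x,\tau)\ge0,\ \ell'_j(x,\tau)\ge z,\ \tau\ge z\ge0\},$$
$$[C]=\{x:(x,1,z)\in C\text{ for some }z>0\}.$$

The *system of an instance* has $E=\mathbb R^{d+2}$. Its cones are the $\hat X$, with colour 0 for the pieces of $V$ and colour 1 for those of $W$. In the version $\mathcal D$, the system is built from the closures of the pieces, with all inequalities made weak.

**Lemma 2** The hull of a finite union of pseudo-polyhedra is a polyhedron (resp. pseudo-polyhedron). For the system of an instance, $P_n\subset[C_n]$ for all $n$, with equality if every piece meets every $[C_n]$. A piece $X$ misses $[C_n]$ if and only if the form $-z$ belongs to $C_n^*+\hat X^*$.

**Proof**: Consider the cones obtained from cones $\hat X$ by sums and intersections. They satisfy $\tau\ge z\ge0$ and are preserved by lowering $z$ towards 0. Hence $[C\cap C']=[C]\cap[C']$. Each $[C]$ is a pseudo-polyhedron, by Fourier–Motzkin elimination. It is a polyhedron if no strict inequality was used, since $z$ is then constrained only by $0\le z\le\tau$. As $[\hat X]=X$, we obtain the last assertion and, by induction, $P_n\subset[C_n]$.

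Let $C^1,\dots,C^r$ be such cones with all $[C^i]\ne\emptyset$, and let the half-space $\ell(x,1)>0$ contain every $[C^i]$. Then $\ell>0$ at the points of $C^i$ with $z>0$. These points are dense in $C^i$, so $\ell\ge0$ on $C^i$. A sum with $z>0$ has a summand with $z>0$, so the half-space contains $[\sum C^i]$. The same argument applies to closed half-spaces. Thus $[\sum C^i]$ is the intersection of all half-spaces containing $\bigcup[C^i]$.

This proves the remaining assertions for $\tilde{\mathcal D}$. For $\mathcal D$, note in addition that a set and its closure have the same hull, and that a non-empty $P_n\cap X$ has closure $P_n\cap\operatorname{cl}X$. △

**Remark 2.1** The *size* of a rational vector is the largest bit length of its entries. A subspace or pseudo-polyhedron has size at most $\beta$ if it can be described by constraints of that size. We use the following standard facts in dimension $O(m)$ (see [Sch86]).

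- Converting between constraints and generators, adding, intersecting, dualizing, projecting, and choosing a point of a non-empty pseudo-polyhedron each multiply the size by at most $m^{O(1)}$, however many constraints are involved.
- With $r$ constraints, a conversion or a projection produces $(r+m)^{O(m)}$ items in time $(r+m)^{O(m)}\beta^{O(1)}$. So does listing a point in each cell, of any dimension, of their arrangement.

For a system, $b$ bounds the sizes of $E$ and of the cones, and $N\ge m\ge2$ bounds the number of cones and of inequalities defining them within $E$.

# 3 Stable subspaces of a system

The second example shows that the limit $\bigcap C_n$ does not carry enough information. We also need the limits of the tangent cones along the faces that persist.

## 3.1 Faces that persist

**Definition 3.1** A subspace $L$ is *stable* if, for all large $n$, $C_n\cap L$ is a face of $C_n$ and spans $L$. For such an $L$ put

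$$D_L=\bigcap_n(C_n+L),\qquad \Sigma_L=\{f\in L^\perp: f>0\text{ on }D_L\setminus L\}.$$

A cone $A$ *enters* $L$ if it meets the relative interior of $C_n\cap L$ for every $n$.

All the cones $C_n\cap L$ span $L$, so their relative interiors decrease and it suffices to check large $n$. For large $n$, the lineality space of $C_n+L$ is $L$.

If $G_n$ is a face of $C_n$ for large $n$ and the $G_n$ decrease, their span is eventually constant. This *limit span* is stable. In particular, the limit span $L_0$ of the lineality spaces of the $C_n$ is the smallest stable subspace. Every cone enters $L_0$, at the origin.

**Lemma 3** The sets $\Sigma_L$ are non-empty and partition $\Phi$. A form $f\in\Phi$ lies in $\Sigma_L$ if and only if $L$ is the limit span of $C_n\cap f^\perp$. In that case $f>0$ on $C_n\setminus L$ for large $n$.

**Proof**: Let $f\in\Sigma_L$. By compactness of the unit sphere of $L^\perp$, $f>0$ on $(C_n+L)\setminus L$ for large $n$. So $f\in\Phi$ and $C_n\cap f^\perp=C_n\cap L$.

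Conversely, let $f\in\Phi$ have limit span $L$. Then $f$ vanishes on $L$ and is positive on $C_n\setminus L$ for large $n$, so $f\in\Sigma_L$. Finally, $\Sigma_L$ contains any form exposing the face $C_n\cap L$ for a large $n$. △

**Lemma 4** Let $L$ be stable, and let $A,B$ be cones of the system.

(a) If $A$ enters $L$, then $(C_n+L)\cap(A+L)=(C_n\cap A)+L$ for all $n$.

(b) If $A$ does not enter $L$, there is a stable $L_A\subsetneq L$ such that $A\cap C_n\cap L\subset L_A$ for large $n$.

(c) Among the stable subspaces contained in $L$ and entered by both $A$ and $B$, there is a largest one, denoted $L_{AB}$.

**Proof**: (a) Let $a=c+\ell$ with $a\in A$, $c\in C_n$ and $\ell\in L$. Take $x\in A$ in the relative interior of $C_n\cap L$. For large $t$ we have $\ell+tx\in C_n$, so $a+tx\in C_n\cap A$. This proves one inclusion, and the other is clear.

(b) For some large $k$, the convex set $A\cap C_k\cap L$ misses the relative interior of $C_k\cap L$. It therefore lies in a proper face $G$ of that cone. Let $L_A$ be the limit span of $C_n\cap G$.

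(c) The family contains $L_0$. Let $M,M'$ be two members, and let $G_n$ be the smallest face of $C_n$ containing $C_n\cap M$ and $C_n\cap M'$. The $G_n$ decrease, and their limit span $M''$ satisfies $M+M'\subset M''\subset L$. The sum of relative interior points of $C_n\cap M$ and $C_n\cap M'$ is a relative interior point of $G_n$. Hence $A$ and $B$ enter $M''$. A member of maximal dimension thus contains all the others. △

## 3.2 A formula for the limit cones

**Proposition 5** For every stable $L$,

$$D_L=L+\sum_{A\in\mathcal A_0,\ B\in\mathcal A_1}(A+L_{AB})\cap(B+L_{AB}).\tag{3}$$

**Proof**: Call the right-hand side $R_L$. For $M=L_{AB}$, Lemma 4(a) and induction on $n$ give $(A+M)\cap(B+M)\subset C_n+M$ for all $n$. Hence $R_L\subset D_L$.

We prove the converse by induction on $\dim L$. Note that $R_M\subset R_L$ for stable $M\subset L$, since $M_{AB}\subset L_{AB}$. Let $\pi$ be the projection modulo $L$, and fix $f\in\Sigma_L$. The cone $\pi D_L$ is closed and pointed, so it is generated by its extreme rays. It suffices to show that a vector $y\neq0$ on such a ray belongs to $\pi R_L$.

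For each large even $n$, write $y=\sum_{A\in\mathcal A_0}y_A^n$ with $y_A^n\in\pi(C_n\cap A)$. The summands are bounded, because $f(y_A^n)\le f(y)$ and $f$ is positive on $\pi C_k\setminus\{0\}$ for a fixed large $k$. Passing to a subsequence gives $y=\sum y_A$, with

$$y_A\in Y_A:=\bigcap_n\pi(C_n\cap A)\subset\pi D_L .$$

By extremality, $y\in Y_A$ for some $A\in\mathcal A_0$. In the same way, $y\in Y_B$ for some $B\in\mathcal A_1$.

If both $A$ and $B$ enter $L$, then $L_{AB}=L$ and $y\in\pi A\cap\pi B\subset\pi R_L$.

Otherwise, say $A$ does not enter $L$, and put $M=L_A$. Choose $x_n\in C_n\cap A$ with $\pi x_n=y$. For a fixed large $k$, each generator of $C_k\cap A$ either lies in $M$ or has $f>0$. Since $f(x_n)=f(y)$, the $x_n$ are bounded modulo $M$. A subsequence converges modulo $M$ to some $x\in D_M$ with $\pi x=y$. By induction, $x\in R_M\subset R_L$. △

## 3.3 Number and size of the stable subspaces

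**Lemma 6** Each $D_L$ is a polyhedral cone with $N^{O(m)}$ generators. There are at most $N^{O(m^2)}$ stable subspaces.

**Proof**: The cone $(A+M)\cap(B+M)$ is the sum of $M$ and a projection of $\{(a,a')\in A\times B:a-a'\in M\}$. The latter is cut out by at most $N$ inequalities in a space of dimension at most $2m$. The first assertion now follows from (3).

Call $L'$ a *cover* of $L$ if it is minimal among the stable subspaces properly containing $L$. Let $\pi$ be the projection modulo $L$. The closed cones $\pi(C_n\cap L')$ are non-zero and decrease, so they have a common non-zero vector. Write it as a sum of extreme vectors of $\pi D_L$. A form in $\Sigma_{L'}$ is non-negative on $D_L$ and vanishes there exactly on $D_L\cap L'$. So these extreme vectors all lie in $\pi L'$. Thus every cover contains, modulo $L$, an extreme ray of $\pi D_L$.

Suppose two covers $L',L''$ contain the same ray. For large $n$, the face $C_n\cap L'\cap L''$ contains $C_n\cap L$ and a point outside $L$. Its limit span is stable and properly contains $L$, so $L'=L''$ by minimality.

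Hence $L$ has at most $N^{O(m)}$ covers. Every stable subspace is reached from $L_0$ by a chain of at most $m$ covers. △

**Lemma 7** Every stable $L$ is rational, and $L$, $D_L$ and $\Sigma_L$ have size at most $m^{O(m^2)}b$.

**Proof**: Let $S_A$ be the span of the smallest face of $A$ containing $A\cap L$. It has size at most $m^{O(1)}b$. That face has a relative interior point in $L$, so $S_A\subset A+L$. Define subspaces $F_0=E$ and

$$F_{n+1}=\sum_{A\text{ entering }L}(S_A\cap F_n)+\sum_{A\text{ not entering }L}(S_A\cap L_A),\tag{4}$$

where $A$ runs over $\mathcal A_{n\bmod2}$. We claim that $L\subset F_n\subset C_n+L$. This is clear for $n=0$. Assume it for $n$.

For large $k\equiv n\pmod 2$, the face property gives $C_{k+1}\cap L=\sum_A(A\cap C_k\cap L)$. The left side spans $L$, and each summand lies in the corresponding term of (4). So $L\subset F_{n+1}$.

If $A$ enters $L$, then $S_A\cap F_n\subset(A+L)\cap(C_n+L)\subset C_{n+1}+L$ by Lemma 4(a). The other terms of (4) lie in $L$. This proves the claim.

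It follows that $F_n=L$ for large $n$. The $F_n$ decrease, and they are constant as soon as $F_{n+2}=F_n$. Hence $L=F_{2m}$. The size of $L$ is therefore at most $m^{O(m)}$ times the maximum of $b$ and the sizes of the $L_A$. Induction on $\dim L$ gives the bound for $L$, and (3) gives the other two. △

In particular, $\Phi$ is a finite union of rational pseudo-polyhedra, even when the sequence (2) never becomes constant.

# 4 Intractability results

The recursion (1) also makes sense for regions that overlap. The next lemma makes them disjoint by means of two opposite quadrants, a configuration familiar from [Gib96, May98]. Write $O_{\pm\pm}=\{y\in\mathbb R^2:\pm y_1\ge1,\ \pm y_2\ge1\}$.

**Lemma 8** Let $V',W'\subset\mathbb R^e$ be finite unions of polyhedra, both containing the origin, with hull sequence $P'_n$. Let $Q\subset V'$ be a non-empty polyhedron. The disjoint regions

$$V=(V'\times O_{++})\cup(Q\times O_{--}),\qquad W=W'\times(O_{+-}\cup O_{-+})$$

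have a sandwich if and only if $Q$ misses some $P'_n$. If $Q$ meets $P'_n$, they have no sandwich of length at most $n$.

**Proof**: By induction, $P_n\subset P'_n\times\mathbb R^2$. If $Q$ misses $P'_n$ for an even $n$, then $P_{n+1}\subset\mathbb R^e\times O_{++}$ and $P_{n+2}=\emptyset$.

Suppose instead that $P_n=P'_n\times\mathbb R^2$ and that $Q$ meets $P'_n$. The set whose hull is $P_{n+1}$ contains translates of two opposite quadrants. Every half-space containing it is thus independent of $y$, so $P_{n+1}=P'_{n+1}\times\mathbb R^2\neq\emptyset$. Induction and Lemma 1 finish the proof. △

**Theorem 9** SANDWICH is EXPTIME-hard, even when all pieces are closed and all coefficients belong to $\{0,\pm1\}$.

**Proof**: EXPTIME is the class of languages accepted by alternating Turing machines in polynomial space [CKS81]. Normalize such a machine to have one tape and two moves from every configuration, to alternate strictly, and to start and accept at universal steps. This shows that the following problem is EXPTIME-hard.

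We are given an alphabet $\Delta$ with an accepting symbol $\#$, a word $c_*\in\Delta^p$ without $\#$, and two maps $c\mapsto c^0$, $c\mapsto c^1$ of $\Delta^p$. The $i$th symbol of $c^a$ is a tabulated function of the symbols of $c$ in the window $\{i-1,i,i+1\}\cap\{1,\dots,p\}$. Let $\mathsf{Un},\mathsf{Ex}\subset\Delta^p$ be the smallest sets such that

- $c\in\mathsf{Un}$ if $c$ contains $\#$, or if both $c^0$ and $c^1$ belong to $\mathsf{Ex}$;
- $c\in\mathsf{Ex}$ if $c^0$ or $c^1$ belongs to $\mathsf{Un}$.

The question is whether $c_*\in\mathsf{Un}$.

*The system.* Take $E=\mathbb R^I$, where $I$ consists of an element $\top$ and four *registers* $Y_0,Y_1,Z_0,Z_1$, each a copy of $\{1,\dots,p\}\times\Delta$. For a register $S$, let $S[c]=\{(i,c_i):1\le i\le p\}\subset S$.

A *rule* consists of a conclusion $u\in I$, a support $S\subset I\setminus\{u\}$, and some subsets $R\subset S$ called clauses. Its cone is defined by

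$$x_j=0\ \ (j\notin S\cup\{u\}),\qquad x_j\ge0\ \ (j\in S),\qquad x_u+\sum_{j\in R}x_j\ge0\ \ \text{for each clause }R.$$

A set $J\subset I$ *triggers* the rule if it meets every clause.

For registers $S,S'$, the *transfer* $S\xrightarrow{a}S'$ has one rule for each position $i$ and each content of its window. The support is $S$, the clauses are the singletons encoding that content, and the conclusion is the element of $S'$ encoding the resulting $i$th symbol of $c^a$. The rules of this transfer triggered by $S[c]$ thus have exactly the conclusions $S'[c^a]$.

Colour $k\in\{0,1\}$ has the following rules:

1. for each $u\ne\top$, the rule with conclusion $u$ whose support and only clause are $\{\top\}$;
2. the rule with conclusion $\top$, support $Y_k$, and one clause $\{(i,\delta)\in Y_k:\delta\ne\#\}$ for each $i$;
3. the transfers $Y_{1-k}\xrightarrow{a}Z_a$, for $a=0,1$;
4. the transfers $Z_a\xrightarrow{k}Y_k$, for $a=0,1$.

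*Accepted words.* Let $f_J(x)=\sum_{j\notin J}x_j$, and call $J$ *closed* if $f_J\in\Phi$. The following criterion is sufficient for $J$ to be closed:

> In one of the colours, every rule triggered by $J$ either has $u\in J$, or has a *witness*, that is, a closed set $J'\supset J\cap S$ with $u\notin J'$.

Indeed, let $n$ be large and let $x\in C_n$ lie in the cone of a rule of that colour. If $u\in J$, then clearly $f_J(x)\ge0$. Otherwise $f_J(x)=x_u+\sum_{j\in S\setminus J}x_j$. This is non-negative if $J$ misses a clause, and it is at least $f_{J'}(x)\ge0$ if there is a witness. So $f_J\in\Phi$ by (2).

We show, by induction on the definition of $\mathsf{Un}$ and $\mathsf{Ex}$, that both sets $Y_k[c]$ are closed for $c\in\mathsf{Un}$, and both sets $Z_a[c]$ are closed for $c\in\mathsf{Ex}$.

- If $c$ contains $\#$, then $Y_k[c]$ triggers no rule of colour $k$.
- If $c^0,c^1\in\mathsf{Ex}$, let $J=Y_k[c]\cup Z_0[c^0]\cup Z_1[c^1]$. In colour $1-k$ it triggers only rules 3, whose conclusions lie in $J$, and rules 4, which have the witnesses $Z_a[c^a]$. So $J$ is closed. In colour $k$, the set $Y_k[c]$ can trigger only rule 2, and $J$ is a witness.
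- If $c^k\in\mathsf{Un}$, let $J=Z_a[c]\cup Y_k[c^k]$. In colour $k$ it can trigger only rules 4, whose conclusions lie in $J$, and rule 2, which has the witness $Y_k[c^k]$. So $J$ is closed. In colour $1-k$, the set $Z_a[c]$ triggers only rules with conclusions in $Y_{1-k}$, and $J$ is a witness.

*Other words.* The rules 1 occur in both colours, so every $C_n$ contains all unit vectors $e_u$ and all vectors $e_\top-e_u$. Write $J\vdash_n u$ if $t\mathbf 1_J-e_u\in C_n$ for some $t\geq 0$, and hence for all larger $t$. This relation has two properties.

- It is transitive: if $J\vdash_n j$ for all $j\in J'$, and $J'\vdash_n u$, then $J\vdash_n u$. This follows by taking a non-negative combination.
- If $J\subset S$ triggers a rule of colour $n\bmod2$ with support $S$ and conclusion $u$, and $J\vdash_n u$, then $J\vdash_{n+1}u$. Indeed, $t\mathbf 1_J-e_u$ lies in the cone of the rule for $t\ge1$.

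Call $J$ *$n$-full* if $J\vdash_n u$ for all $u$. We claim that, for all $n$, both sets $Y_k[c]$ are $n$-full when $c\notin\mathsf{Un}$, and both sets $Z_a[c]$ are $n$-full when $c\notin\mathsf{Ex}$. This is trivial for $n=0$. Assume it for $n$, let $k=n\bmod2$, and argue in the following order.

- If $c\notin\mathsf{Un}$, then $c$ has no $\#$. Rule 2 gives $Y_k[c]\vdash_{n+1}\top$, so $Y_k[c]$ is $(n+1)$-full.
- If $c\notin\mathsf{Ex}$, then $c^k\notin\mathsf{Un}$. The rules 4 lead from $Z_a[c]$ to $Y_k[c^k]$, so $Z_a[c]$ is $(n+1)$-full.
- If $c\notin\mathsf{Un}$, some $c^a\notin\mathsf{Ex}$. The rules 3 lead from $Y_{1-k}[c]$ to $Z_a[c^a]$, so $Y_{1-k}[c]$ is $(n+1)$-full.

*The reduction.* Let $J=Y_0[c_*]$ and $Q=\{t\mathbf 1_J-e_\top:t\ge1\}$. This half-line lies in the cone of rule 2 of colour 0. If $c_*\in\mathsf{Un}$, then $f_J\in\Phi$ while $f_J=-1$ on $Q$, so $Q$ misses some $C_n$. Otherwise $Q$ meets every $C_n$.

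Let $V'$ and $W'$ be the unions of the cones of colours 0 and 1. Then $P'_n=C_n$, and Lemma 8 yields in polynomial time an instance that has a sandwich if and only if $c_*\in\mathsf{Un}$. △

The next construction makes the recursion itself produce a doubly exponentially small gap, which is then used as in the third example of Section 2.2.

**Theorem 10** For every $q\ge1$ there is an instance in dimension $3q+6$, with $O(q)$ closed pieces and integer coefficients of absolute value at most 4, that has a sandwich but none of length at most $2^{2^q}$.

**Proof**: Let $F$ have basis $u_k,v_k,w_k$ for $0\le k\le q$, and put $\sigma_k=2^{2^k}$. Let the form $\varphi_k$ take the values $1,\sigma_k,\sigma_k^2$ on $u_k,v_k,w_k$, and 0 on the other basis vectors. The common kernel $L$ of the $\varphi_k$ is spanned by the vectors $v_k-\sigma_ku_k$ and $w_k-\sigma_kv_k$.

Define a system of subspaces of $F$. The plane $\langle v_0-2u_0,\ w_0-2v_0\rangle$ has colour 0. For $k\ge1$, the planes

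$$\langle u_k+u_{k-1},\ v_k+w_{k-1}\rangle,\qquad\langle v_k+u_{k-1},\ w_k+w_{k-1}\rangle\tag{5}$$

have colour $k\bmod2$. For $k\ge0$, the block $\langle u_k,v_k,w_k\rangle$ has colour $(k+1)\bmod2$.

For either colour, $L$ is the sum of its intersections with the subspaces of that colour. Only the spanning vectors whose index $k\ge1$ has that parity need an argument. The vector $\ell=w_{k-1}-\sigma_ku_{k-1}$ lies in $L$ and in block $k-1$, while $(v_k-\sigma_ku_k)+\ell$ and $(w_k-\sigma_kv_k)+\ell$ lie in $L$ and in the respective planes (5). Thus $L\subset C_n$ for all $n$.

Conversely, $\varphi_0$ vanishes on $C_1$. On the planes (5), $\varphi_k$ equals $\varphi_{k-1}$ and $\sigma_k\varphi_{k-1}$ respectively, and it vanishes on the other subspaces of their colour. By induction $\varphi_k$ vanishes on $C_{k+1}$. Hence $C_n=L$ for $n>q$.

Now work in $F\times\mathbb R$, with last coordinate $t$, and let $K=\{(\xi v_q,t):t\le-|\xi|\}$.

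- $V'$ is the union of $K$, the subspaces of colour 0 placed at $t=0$, and the segment $\{0\}\times[0,2]$.
- $W'$ is the union of $K$, the subspaces of colour 1 placed at $t=0$, and the segment $\{u_q\}\times[0,2]$.

Take $Q=\{(0,1)\}$. By Lemma 8, it suffices to show that $Q$ meets $P'_{\sigma_q}$ but misses some $P'_n$.

Every $P'_n$ contains $L\times\{0\}$ and $K$, so both lie in its recession cone. Since $u_q\equiv v_q/\sigma_q$ modulo $L$, whenever $P'_n$ contains the point of height $t\ge1$ on one segment, it contains the point of height $t-1/\sigma_q$ on the other. Starting from $(0,2)\in P'_1$, we obtain $(0,1)\in P'_{\sigma_q+1}$.

For the other assertion, replace each piece $X$ of $V'$ and $W'$ by the closed cone generated by $X\times\{1\}$, with new coordinate $\tau$. The sequence $C'_n$ of this system contains $P'_n\times\{1\}$. All its cones satisfy $\tau\ge0$ and $t\le2\tau$. So for $n\ge1$, the part of $C'_n$ in $\tau=t=0$ is a face, equal to the subspace $C_n$ above. Thus $L$ is the smallest stable subspace, and (3) gives

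$$\bigcap_nC'_n\subset\sum_{A,B}(A+L)\cap(B+L).$$

Only the two cones over the segments have points with $t>0$. Modulo $L$ they meet only at the origin, because $u_q\notin L$. Hence $t\le0$ on $\bigcap C'_n$, and $Q$ misses some $P'_n$. △

# 5 Upper bounds and tractable cases

## 5.1 Computing the eventually valid inequalities

From a single non-zero form in $\Sigma_L$, the whole of $\Sigma_L$ can be recovered by solving a system of smaller dimension. The *restriction* of a system to a hyperplane $H$ of $E$ consists of the cones $A\cap H$ in the space $H$.

**Lemma 11** Let $0\ne g\in\Sigma_L$ be rational, and let $H=g^\perp$. The stable subspaces of the restriction to $H$ are exactly the stable subspaces contained in $L$. The cone $A\cap H$ enters one of them if and only if $A$ does.

**Proof**: Take an even $k$ with $g\in C_k^*$. For $n\ge k$, $C_n\cap H$ is a face of $C_n$, so these faces obey the recursion of the restriction. The sequence $C_n^H$ of the restriction therefore satisfies

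$$C_{n+k}\cap H\subset C_n^H\subset C_n\cap H .$$

A subspace $M$ is stable for a decreasing sequence of cones exactly when every term meets $M$ in a spanning set and some term meets $M$ in a face. These conditions, and the relation of entering, are the same for two interlaced sequences. For $M\subset H$ they are also the same for $C_n\cap H$ and $C_n$. Finally, a stable $M\subset H$ lies in $L$, since $C_n\cap H\subset L$ for large $n$. △

**Proposition 12** The stable subspaces of a system, the cones entering each of them, and the set $\Phi$ can be computed in time $N^{O(m^3)}b^{O(1)}$.

**Proof**: Consider the following recursive algorithm.

| | |
|---|---|
| input: | a system in $E$; |
| initialization: | $\Psi:=\{0\}$; |
| main loop: | **while** some $g\in\Gamma_0(\Psi)\cup\Gamma_1(\Psi)$ is not in $\Psi$ **loop** |
| | run the algorithm on the restriction to $g^\perp$; |
| | let $L$ be the largest stable subspace returned; |
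| | compute $D_L$ by (3), and set $\Psi:=\Psi\cup\Sigma_L$; |
| | **end loop** |
| output: | $\Psi$, the stable subspaces, and the cones entering them |

*Correctness.* The inclusion $\Psi\subset\Phi$ is invariant. Indeed, it implies $g\in\Phi$. By Lemma 11 we then have $g\in\Sigma_L$, and the recursive call supplies all the $L_{AB}$ needed in (3). Each pass adds a new $\Sigma_L$, so there are at most $N^{O(m^2)}$ passes. On exit, $\Gamma_0(\Psi)\cup\Gamma_1(\Psi)\subset\Psi$, hence $\Psi=\Phi$.

Every stable $L\ne E$ has then been found, because $\Sigma_L$ is non-empty and open in $L^\perp\neq\{0\}$. By Lemma 3, $E$ is stable exactly when none of the $\Sigma_L$ found contains 0.

It remains to compute the relation of entering. We have $(C_n\cap M)^*=C_n^*+M^\perp$. By separation inside $M$, a cone $A$ fails to enter $M$ exactly when some $f\in\Phi\setminus M^\perp$ is non-positive on $A\cap M$. This is tested by linear programming in each $\Sigma_L$.

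*Running time.* Store subspaces in reduced echelon form. By Lemma 7, the description of $\Psi$ then has size at most $m^{O(m^2)}b$, whatever forms $g$ were used.

The sets $\Sigma_L$, $A^*$, $\Sigma_L+A^*$ and $\{0\}$ are described by $N^{O(m^2)}$ constraints in all. To find $g$, test one point in each of the $N^{O(m^3)}$ cells of their arrangement. This gives a $g$ of size at most $m^{O(m^2)}b$.

The recursion has depth at most $m$. There are thus $N^{O(m^3)}$ calls, each on a system of size at most $m^{O(m^3)}b$. △

## 5.2 Deciding the existence of a sandwich

**Theorem 13** SANDWICH can be solved in time $s^{O(d^3)}$. It is EXPTIME-complete, and it is polynomial for every fixed $d$.

**Proof**: If one of the two lists is empty, answer yes. Otherwise compute $\Phi$ for the system of the instance, and test for each piece $X$ whether $-z\in\Phi+\hat X^*$.

If no piece passes the test, Lemma 2 gives $P_n=[C_n]\ne\emptyset$ for all $n$, and the answer is no.

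If $X$ passes, it misses $P_k$ for some even $k$. By induction, the hulls $P'_n$ of the instance without $X$ satisfy

$$P_{n+k}\subset P'_n\subset P_n.\tag{6}$$

Deleting $X$ therefore preserves the answer, and we repeat. There are at most $s$ rounds. Hardness is Theorem 9. △

## 5.3 Length of a shortest sandwich

The compactness arguments of Section 3 give no rate. The annex supplies one.

**Proposition 14** If $f\in\Phi$ has size at most $\beta$, where $\beta\ge b$, then $f\in C_n^*$ for some $n\le2^{N^{O(m^4)}\beta}$.

**Corollary 15** If a sandwich exists, there is one of length at most $2^{s^{O(d^4)}}$.

**Proof**: When a piece $X$ is deleted in the proof of Theorem 13, some set $\Sigma_L\cap(-z-\hat X^*)$ is non-empty. It has a point of size at most $m^{O(m^2)}b$, where $m=d+2$. By Proposition 14, (6) holds with $k\le2^{s^{O(d^4)}}$. After at most $s$ deletions one list is empty, and then the second hull is empty. Add up the shifts $k$ and apply Lemma 1. △

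# 6 Conclusion and open problems

Whether two regions can be separated by an iterated difference of their own half-spaces can be decided in polynomial time. With arbitrary half-spaces, the problem remains decidable but becomes EXPTIME-complete. The worst-case length of a shortest sandwich is doubly exponential in general, and singly exponential in each fixed dimension $d\ge2$. The lower bounds concern iterated differences, and do not bound the width of arbitrary two-layered perceptrons.

Two questions remain. The first concerns the dependence on the dimension.

> Can SANDWICH be solved in time $h(d)\,s^{O(1)}$ for some function $h$?

The second arises because our algorithm decides whether the sequence (1) reaches the empty set without following it.

> In the plane, can the exact length of a shortest sandwich be computed in polynomial time?

# Annex

**Proof of Proposition 14**: We control both the number of steps and the norms of the forms used. Let $\mathbb B$ be the closed unit ball of $E$, and put

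$$T_0=\{0\},\qquad T_{n+1}=\mathbb B\cap\Gamma_{n\bmod2}(T_n),\qquad U_c=c\,T_c .$$

The $T_n$ are convex and increasing, and $U_c\subset C_c^*$. The *cost* of $f$ is the least positive integer $c$ with $f\in U_c$. For $t\ge0$, $R>0$ and $i\in\{0,1\}$, the definitions give

$$U_c+U_{c'}\subset U_{c+c'},\qquad tU_c\subset U_{\lceil t\rceil c},\qquad R\mathbb B\cap\Gamma_i(RT_n)\subset RT_{n+2}.\tag{7}$$

We prove by induction on $e=\dim E$ that forms of $\Phi$ of size at most $\beta$, where $\beta\ge b$, have cost at most $2^{\lambda_e\beta}$, with $\lambda_0=1$ and $\lambda_e=N^{O(m^3)}\lambda_{e-1}$. Below, $\kappa$ denotes a factor $m^{O(m^2)}$ whose absolute constant may change from line to line.

**Step 1.** *Let $L$ be stable. Suppose that for every stable $M\subset L$, the space $M^\perp$ is spanned by forms of size at most $\beta$ and cost at most $c$. Then every $f\in\Sigma_L$ of size at most $\beta$ has cost at most $2^{m^{O(m^3)}\beta}c$.*

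We use induction on $\dim L$, and slide a ball as in the classical proof of the strong maximum principle. The case $L=E$ is trivial.

Choose a basis $g_1,\dots,g_p$ of $L^\perp$ among the given forms. These are non-negative on $D_L$ and have no common zero outside $L$. Hence

$$\Pi=\Big\{\sum t_ig_i:1\le t_i\le3\Big\}\subset\Sigma_L\cap U_{3mc}.$$

The set $\Pi$ contains a ball of $L^\perp$ with centre $g=2\sum g_i$ and radius $r\ge2^{-\kappa\beta}$. Choose $\eta\in(0,1]$ of size at most $\kappa\beta$ with $f'=f-\eta g\in\Sigma_L$. We will move the centre from $g$ to $g+f'/\eta=f/\eta$. The ball stays in the polytope $\Omega=\Pi+[0,1/\eta]f'\subset\Sigma_L$, whose vertices have size at most $\kappa\beta$.

*Cones that do not enter $L$.* Let $A$ be such a cone, let $v$ be a vertex of $\Omega$, and let $g'\in\Sigma_{L_A}$. For large $n$, each generator of $A\cap C_n$ lies in $L_A$ or has $v>0$. So $v-\varepsilon g'\in C_n^*+A^*$ for small $\varepsilon>0$. By Lemma 3, every form in $\varepsilon g'+C_n^*$ belongs to $\Sigma_M$ for some stable $M\subset L_A$. Hence some such $\Sigma_M\cap(v-A^*)$ is non-empty, and it has a point of size at most $\kappa\beta$.

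Apply the induction hypothesis to these points, and let $c_1$ bound their costs (take $c_1=1$ if there are none). By convexity, some integer $R\le\max(c_1,2^{\kappa\beta}c)$ satisfies

$$\Pi\subset U_R,\qquad\Omega\subset R\mathbb B,\qquad\Omega\subset U_R+A^*\ \text{ for every }A\text{ not entering }L.\tag{8}$$

*Cones that enter $L$.* Let $A\in\mathcal A_0$ and $B\in\mathcal A_1$ enter $L$. Let $a$ run over generators of $A^*\cap L^\perp$ and $B^*\cap L^\perp$ of size at most $\kappa\beta$. The polyhedron

$$\{w\in L^\perp: w\cdot f'\ge0,\ w\cdot a\le1\text{ for all }a\}$$

is bounded. Indeed, a recession direction $w\ne0$ would satisfy $-w\in(A+L)\cap(B+L)\subset D_L$, contradicting $f'\in\Sigma_L$. Its points therefore have norm at most $2^{\kappa\beta}$.

So there is $\gamma\in[2^{-\kappa\beta},1]$ such that every unit $w\in L^\perp$ with $w\cdot f'\ge0$ has $w\cdot a\ge\gamma$ for some unit $a\in(A^*\cup B^*)\cap L^\perp$. This holds for all entering pairs $A,B$. Consequently, for each such $w$ there is a colour in which *every* entering cone $A$ has such a vector $a\in A^*\cap L^\perp$.

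*Sliding.* Suppose that the ball with centre $y$ lies in $RT_n$, where $n\ge R$. Move it towards $f/\eta$ by a distance of at most $r\gamma^2/2$. A new point has the form $h=y+\rho w$, with $|w|=1$, $w\cdot f'\ge0$ and $\rho\le r(1+\gamma^2/2)$. Take the colour associated with $w$. For an entering cone $A$ of this colour,

$$|h-\rho\gamma a-y|\le\rho\sqrt{1-\gamma^2}\le r,$$

so $h\in RT_n+A^*$. For the other cones of this colour the same follows from (8). By (7), $h\in RT_{n+2}$.

After at most $2^{\kappa\beta}$ moves the centre is $f/\eta$, so $f$ has cost at most $R+2^{\kappa\beta}$. Each of the at most $m$ levels of the induction multiplies $\beta$ by a factor $\kappa$. This proves Step 1.

**Step 2.** *If $f,g\in\Sigma_L$ have size at most $\beta$, and $g\ne0$ has cost $c$, then $f$ has cost at most $2^{m^{O(m^3)}\lambda_{e-1}\beta}c$.*

Let $H=g^\perp$, and mark the objects of the restriction by a superscript $H$. The dual of $A\cap H$ in $H$ is the orthogonal projection of $A^*$. By Carathéodory's theorem and Cramer's rule, there is a positive integer $\mu\le2^{\kappa\beta}$ such that every $a$ in this dual with $|a|\le2$ satisfies $a+tg\in A^*$ for some $|t|\le\mu$. We claim that

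$$T_n^H+n\mu g\subset U_{4n\mu c}.\tag{9}$$

This is clear for $n=0$. Let $h\in T_{n+1}^H$. For each $A$ of colour $n\bmod2$, write $h=h_A+a$ with $h_A\in T_n^H$ and $a$ as above. Then

$$h+(n+1)\mu g=(h_A+n\mu g)+(\mu-t)g+(a+tg)\in U_{(4n+2)\mu c}+A^*.$$

Since $|g|\le c$, the left side has norm at most $(4n+2)\mu c$. Now (7) gives (9) for $n+1$.

Let $M\subset L$ be stable. By Lemmas 11 and 7, $M^\perp\cap H$ is spanned by forms $h_i\in\Sigma_M^H$ of size at most $\kappa\beta$. By induction on $e$, their costs in the restriction are bounded by an integer $c'\le2^{\lambda_{e-1}\kappa\beta}$. By (9), the form $h_i+c'^2\mu g$ has cost at most $4c'^2\mu c$. Together with $g$, these forms span $M^\perp$. Their size is at most $\lambda_{e-1}\kappa\beta$, independently of $c$. Step 1 now gives Step 2.

**Step 3.** Let $g_1,\dots,g_J$ be the forms chosen in the main loop of Proposition 12. They have size at most $\kappa b$, and $J\le N^{O(m^2)}$.

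For each $j$ there is a colour such that, for all its cones $A$, we have $g_j\in h_A+A^*$, where $h_A$ is zero or lies in the same $\Sigma_L$ as an earlier $g_i$. The $h_A$ can be chosen of size at most $\kappa b$. By Step 2, (7) and induction on $j$, the cost of $g_j$ is at most $2^{j\,m^{O(m^3)}\lambda_{e-1}b}$.

Every non-zero $f\in\Phi$ lies in the same $\Sigma_L$ as some $g_j$. A last application of Step 2 shows that we may take $\lambda_e=(J+1)m^{O(m^3)}\lambda_{e-1}$. Hence $\lambda_e\le N^{O(m^4)}$ for all $e\le m$. △
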